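# A Multi-Objective (1+1)-EA Converges to the Pareto Set of All Smooth Strongly Convex Problems If and Only If Some Objective Has a Veto

Claude

*Autonomous unpublished manuscript*

Abstract—**A multi-objective (1+1) evolutionary algorithm must decide on offspring that are better in some objectives and worse in others. This paper determines which decisions are compatible with convergence to the Pareto set. Mutations are spherically symmetric, the step size is chosen before selection, and the acceptance probability is any nonconstant monotone function of the set of improved objectives. An objective has a *veto* if improving it alone is accepted at least as readily as improving all the others. If there is a veto, step sizes of order 1/k give almost sure convergence on every smooth strongly convex problem. If there is none, then for m objectives and every dimension n ≥ 2m+5 there is a strongly convex quadratic problem on which convergence from outside the Pareto set has probability zero under every step size rule, even one that knows the problem. In particular, selection by a uniformly drawn objective and selection by majority work for two objectives, and no step size control repairs them for three or more.**

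Keywords—**multi-criteria optimization, evolutionary algorithms, selection rules, step size control, stochastic convergence**

## I. Introduction

Let $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$, $m\ge2$, be objectives to be minimized, and write $[m]=\{1,\dots,m\}$. The Pareto set $\mathcal X^*$ consists of the points at which no objective can be improved without worsening another. Let $d(x)$ be the distance from $x$ to $\mathcal X^*$.

Rudolph [1] studied a simplified version of Kursawe's algorithm [2], in which a randomly drawn objective decides between parent and offspring. On two spherical objectives in the plane, two step size rules failed in his experiments, whereas the rule $s=d(x)$ gave $d(X_k)\to0$ with probability one. He asked whether such a result persists in more general situations, and singled out convex objectives. Behind this lies a broader question: *for which selection rules is convergence to the Pareto set only a matter of finding the right step sizes?*

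The question is answered here for the following class of algorithms. An *acceptance rule* is a nonconstant function $a:2^{[m]}\to[0,1]$ with $a(A)\le a(A')$ whenever $A\subseteq A'$. In generation $k$ the parent $X_k$ produces the offspring

$$Y_k=X_k+s_kU_k ,$$

which replaces the parent with probability $a(\{i:f_i(Y_k)<f_i(X_k)\})$. The direction $U_k$ is uniform on the unit sphere. Both $U_k$ and the coin used for acceptance are independent of the past $\mathcal F_k$.

A *step size rule* is any sequence of $\mathcal F_k$-measurable variables $s_k>0$. It may use the whole history, additional randomness, and full knowledge of the objectives. Randomizing $s_k$ produces Gaussian and all other spherically symmetric mutations. Rudolph's convergent algorithm is the case $m=2$, $a(A)=|A|/2$, $s_k=d(X_k)$.

Objective $i$ is said to have a *veto* if

$$a(\{i\})\ \ge\ a([m]\setminus\{i\}). \tag{1}$$

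This inequality settles the question. With a veto, a fixed schedule succeeds on all strongly convex problems with Lipschitz gradients. Without one, a single quadratic problem in each dimension $n\ge 2m+5$ defeats all step size rules.

Earlier convergence theorems concern dominance-based elitist selection [3], [4] or indicator-based selection that reduces to a single criterion [5]. Mutation control under conflicting objectives was examined in [6]. Rules that count improved objectives have been proposed for problems with many objectives and are known to be intransitive [7], [8]. The link between vetoes and the absence of preference cycles is classical in social choice [9]. Cycles alone do not prevent convergence, however: Rudolph's rule permits them, and on spherical objectives every acceptance rule converges (Proposition 1 below).

The closest dynamical result is that of Garg et al. [10]. Their iterative local voting has the same mean direction as selection by a random objective. They prove convergence for special preferences and describe the general case as open. Letcher [11] proves an impossibility theorem in a different setting, gradient methods in games. The classical result on avoiding unstable equilibria [12] assumes a prescribed decay of the steps. Here the step sizes may deliberately exploit the noise or bring the process to rest. The tools used to exclude this, negative powers of a distance as supermartingales, are standard for adaptive random walks [13]. The counterexample uses the idea of pole placement from control theory.

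Section II treats rules with a veto and studies the mean step. Section III constructs the counterexample and completes the classification.

## II. Preliminary Study

For a parent $x$ and a step size $s$, put

$$\alpha=a(\{i:f_i(x+sU)<f_i(x)\}),\qquad \mathcal D_sW(x)=\mathsf E[\alpha\,(W(x+sU)-W(x))].$$

Thus $\mathcal D_sW$ is the expected change of a function $W$ in one generation. The letter $C$ denotes constants that may change from line to line.

### A. Rules with a Veto

A point is *Pareto-critical* if no direction has a negative inner product with all the gradients there. For strictly convex objectives such points are Pareto-optimal.

**Theorem 1:** Let all objectives be $C^1$. Suppose that objective $i$ has a veto, a Lipschitz gradient and bounded sublevel sets. If $\sum s_k=\infty$ and $\sum s_k^2<\infty$ almost surely, then almost surely $(X_k)$ is bounded and all its limit points are Pareto-critical. If the objectives are also strictly convex, then $d(X_k)\to0$ almost surely.

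*Proof:* Let $\bar a=a(\{i\})$ and $D=f_i(x+sU)-f_i(x)$. Monotonicity and (1) give $\alpha\ge\bar a$ if $D<0$, and $\alpha\le\bar a$ otherwise. Hence

$$\mathcal D_sf_i(x)=\bar a\,\mathsf ED-\Omega(x,s)\le Cs^2-\Omega(x,s),\qquad \Omega=\mathsf E[\,|\alpha-\bar a|\,|D|\,].$$

The Robbins–Siegmund theorem [14] concerns nonnegative adapted variables with $\mathsf E[V_{k+1}|\mathcal F_k]\le V_k+e_k-\Omega_k$. It states that, almost surely on $\{\sum e_k<\infty\}$, the sequence $V_k$ converges and $\sum\Omega_k<\infty$. So $(X_k)$ is bounded and $\sum\Omega(X_k,s_k)<\infty$.

Every noncritical point lies in an open ball $O$ with the following property. For small $s$ and all $x\in O$, a fixed cap of directions improves every objective by at least a fixed multiple of $s$, and the opposite cap worsens every objective by as much. Since $a([m])>a(\emptyset)$, we get $\Omega\ge s/C$ on $O$. Therefore $\sum s_k1\{X_k\in O\}<\infty$.

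If $(X_k)$ had a limit point in $O$, it would then remain in $O$ eventually, contradicting $\sum s_k=\infty$. Countably many such balls cover the noncritical points. □

### B. The Mean Step

Let $Z$ be a standard Gaussian vector. For nonzero vectors $G=(g_1,\dots,g_m)$ define

$$A_G(u)=\{i:\langle g_i,u\rangle<0\},\qquad F(G)=\mathsf E[Z\,a(A_G(Z))].$$

In $\mathbb R^n$ one has $\mathsf E[U\,a(A_G(U))]=c_nF(G)$ with $c_n=1/\mathsf E|Z|$. Let $Z^i$ be the projection of $Z$ onto $g_i^\perp$, and put

$$J_i=a(A_G(Z^i)\cup\{i\})-a(A_G(Z^i))\ge0,$$

$$w_i=\frac{\mathsf E J_i}{\sqrt{2\pi}\,|g_i|},\qquad M_i=\frac{\mathsf E[J_iZ^i(Z^i)^T]}{\sqrt{2\pi}\,|g_i|}.$$

**Lemma 1:** Where no two of the $g_i$ are collinear, $F$ is $C^1$, and

$$F=-\sum_i w_ig_i,\qquad \partial F/\partial g_i=-M_i .$$

Moreover $M_i\succeq0$ and $M_ig_i=0$. If $w_i>0$, the kernel of $M_i$ is exactly $\mathbb Rg_i$.

*Proof:* The function $a(A_G(\cdot))$ is piecewise constant. It drops by $J_i$ when $g_i^\perp$ is crossed in the direction $g_i$. Gaussian integration by parts gives the first formula.

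Write $Z=Z^i+\zeta g_i/|g_i|$ and replace $g_i$ by $g_i+\tau h$. The membership of $i$ in $A_G(Z)$ changes for $\zeta$ between $0$ and $-\tau\langle h,Z^i\rangle/(|g_i|+O(\tau))$. For almost every $Z^i$, the other memberships are constant on this interval when $\tau$ is small. Dominated convergence gives the derivative and its continuity.

Finally, if $w_i>0$, then $J_i>0$ on a nonempty relatively open subset of $g_i^\perp$. This identifies the kernel. □

If all $g_i$ lie in a subspace $V$, then $F$ and $w_i$ can be computed within $V$. The derivative in $V\oplus V^\perp$ is then $-\mathrm{diag}(M_i,w_iI)$, with $M_i$ computed within $V$.

### C. Spherical Objectives

Test problems of the kind used in [1] cannot detect the absence of a veto.

**Proposition 1:** If $f_i(x)=\frac12|x-o_i|^2$ and the step sizes are as in Theorem 1, then $d(X_k)\to0$ almost surely under every acceptance rule.

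*Proof:* Here $\mathcal X^*$ is the convex hull of the $o_i$, and $d^2$ has a Lipschitz gradient. For $x\notin\mathcal X^*$ let $v=\nabla d(x)$, so that $\langle v,x-o_i\rangle\ge d(x)$ for all $i$. Pair each $U$ with its mirror image in $v^\perp$. The member of the pair with negative $v$-component gives the better offspring in every objective. Hence $\mathsf E[\alpha\langle v,U\rangle]\le0$.

For small $s$, directions near $-v$ improve all objectives and their mirror images worsen all. So this expectation is locally bounded away from zero outside $\mathcal X^*$. The proof of Theorem 1 now applies with $d^2$ in place of $f_i$. □

Spherical objectives nevertheless supply the core of the counterexample. **From here through Theorem 3, assume that no objective has a veto.** Then $m\ge3$.

Let $o_1,\dots,o_m$ be the vertices of a nondegenerate simplex $\Delta\subset V=\mathbb R^{m-1}$. Put $G(z)=(z-o_1,\dots,z-o_m)$ and

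$$\Phi(z)=-\mathsf E\int_0^{\langle Z,z\rangle}a(\{i:\langle Z,o_i\rangle>\tau\})\,d\tau .$$

The integrand is nonincreasing in $\tau$, so $\Phi$ is convex. Away from the vertices, $\nabla\Phi(z)=-F(G(z))$.

**Lemma 2:** The simplex can be chosen so that $\Phi$ has a unique minimizer $z^*$ on $\Delta$, and $z^*$ lies on no closed edge. At $G(z^*)$ one has $F=0$, at least three $w_i$ are positive, and $M=\sum M_i$ is positive definite on $V$.

*Proof:* First take any simplex, and suppose that a minimizer $z$ is not a vertex.

If $\langle v,o_l-z\rangle\ge0$ for all $l$, then $a(A_{G(z)}(\cdot))$ is nondecreasing along lines in the direction $v$. Hence $\langle F,v\rangle\ge0$, strictly if the function is nonconstant on a set of these lines of positive measure. By Farkas' lemma, $F$ lies in the cone spanned by the $o_l-z$. So $F=-\nabla\Phi(z)$ is a feasible direction, and minimality forces $F=0$.

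Suppose that $z$ lies on the edge from $o_i$ to $o_j$. Choose $v$ with $\langle v,o_l-z\rangle$ equal to $0$ for $l=i,j$ and to $1$ otherwise. Along half of the lines, the set $A_{G(z)}$ grows from $\{i\}$ to $[m]\setminus\{j\}$. Along the other half it grows from $\{j\}$ to $[m]\setminus\{i\}$. Since

$$a(\{i\})+a(\{j\})<a([m]\setminus\{i\})+a([m]\setminus\{j\}),$$

we obtain $\langle F,v\rangle>0$, a contradiction. Thus $z$ lies on no edge, and Lemma 1 applies.

Let the $i$-th barycentric coordinate of $z$ be positive, and let $u$ be the gradient of that coordinate. Then $A_{G(z)}(u)=\{i\}$ and $A_{G(z)}(-u)=[m]\setminus\{i\}$. So $a(A_{G(z)}(\cdot))$ jumps across some hyperplane, and $w\neq0$. As $\sum w_l(z-o_l)=0$, the vector $w$ is proportional to the barycentric coordinates of $z$. At least three of these are positive. Hence the Hessian $M$ of $\Phi$ at $z$ is positive definite, and $z$ is the only minimizer.

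It remains to find a simplex with a minimizer that is not a vertex. Suppose there is none. The set of minimizers is convex, so it is always a single vertex. Since $\Phi$ is jointly continuous in $(z,o_1,\dots,o_m)$, the index $i$ of this vertex is constant on the connected set of positively oriented simplices. Now let all $o_j$, $j\ne i$, tend to one point $o\neq o_i$. Then

$$\Phi(o_j)-\Phi(o_i)\to-\frac{|o-o_i|}{\sqrt{2\pi}}\bigl(a([m]\setminus\{i\})-a(\{i\})\bigr)<0,$$

a contradiction. □

Fix such a simplex. Translate it so that $z^*=0$, and number the objectives so that $w_1>0$. From now on $w_i$, $M_i$ and $M$ refer to $G(0)$ in $V$, and $w'=\sum_{i\ge2}w_i>0$.

## III. Analysis

The argument has two parts. First, each Pareto point of a suitable problem is shielded by a barrier, so that the process cannot converge to it. Second, approaching the Pareto set is shown to force convergence to a single point.

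**Definition 1:** A *barrier* on an open ball $O$ is a continuous function $W$ with values in $(0,\infty]$, defined near the closure of $O$, with two properties.

1. The set $\{W=\infty\}$ has surface measure zero on every sphere.
2. For some $\eta>0$, the inequality $\mathcal D_sW(x)\le0$ holds whenever $x\in O$, $W(x)<\infty$ and $s\le\eta$.

The points of $O$ at which $W=\infty$ are its *poles*. □

The following form of the Hadamard–Perron theorem will be needed [15, Sec. 4.1].

**Theorem 2:** Let $H$ be a $C^1$ vector field near $0\in\mathbb R^n$ with $H(0)=0$. Let $\mathbb R^n=E_1\oplus E_2$ be a $DH(0)$-invariant splitting in which every eigenvalue on $E_1$ has smaller real part than every eigenvalue on $E_2$. Then, near $0$, the field $H$ is tangent to the graph of a $C^1$ map $E_1\to E_2$ that vanishes at $0$ together with its derivative. □

### A. The Test Problem

Fix $n\ge2m+5$ and write

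$$x=(z,y,q,t)\in V\times\mathbb R^4\times V\times\mathbb R^{n-2m-2}.$$

Split $U=(U_z,U_y,U_q,U_t)$ in the same way. The block $t$ has dimension at least three. For $b\in\mathbb R^4$, positive definite matrices $S_1$ and $S_2=\dots=S_m$, and $\varepsilon>0$, define

$$f_i(x)=\tfrac12|z-o_i|^2+\tfrac12\tilde y^TS_i\tilde y+\tfrac\varepsilon2\bigl(|q-z|^2+|t|^2\bigr),\qquad \tilde y=y-\langle o_1,z\rangle b. \tag{2}$$

These are strongly convex quadratics. Put $\iota z=(z,\langle o_1,z\rangle b,z,0)$. Every $x\ne\iota z$ is dominated by $\iota z$, so $\mathcal X^*=\iota\Delta$. Also $\nabla f_i(\iota z)=(z-o_i,0,0,0)$.

By Lemmas 1 and 2, the mean field $H(x)=F(\nabla f_1(x),\dots,\nabla f_m(x))$ is $C^1$ near $0$ and vanishes at $0$. Its Jacobian there is

$$B=-\sum_i\mathrm{diag}(M_i,w_iI)\,\nabla^2f_i .$$

Let $\Pi_0x=(y_1,y_2,y_3)$.

**Lemma 3:** Given an open neighborhood $\mathcal N$ of $\Pi_0$, one can choose $b,S_1,S_2$ so that the following holds for all small $\varepsilon$. The matrix $B$ has three simple positive eigenvalues that exceed the real parts of all its other eigenvalues. Corresponding left eigenvectors form the rows of a matrix $\Pi\in\mathcal N$.

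*Proof:* The conclusion is stable under small changes of $B$, so it suffices to treat $\varepsilon=0$. The blocks $q,t$ then split off with eigenvalue zero.

Put $\ell=o_1$, $c=S_2b$ and $S=w_1S_1+w'S_2$. Since $M_1\ell=0$, the remaining block of $B$ is

$$(z,y)\mapsto(-Mz+\langle c,\tilde y\rangle M\ell,\ -S\tilde y).$$

Written in the input coordinates $(z,\tilde y)$, a substitution of determinant one, this block of $\lambda-B$ becomes

$$\begin{pmatrix}\lambda+M&-M\ell c^T\\ \lambda b\ell^T&\lambda+S\end{pmatrix}.$$

Taking a Schur complement gives the characteristic polynomial

$$\chi(\lambda)=\det(\lambda+M)\det(\lambda+S)\,\bigl(1+\lambda\theta(\lambda)\phi(\lambda)\bigr), \tag{3}$$

where $\theta(\lambda)=\ell^T(\lambda+M)^{-1}M\ell$ and $\phi(\lambda)=c^T(\lambda+S)^{-1}b$. At a positive root, a left eigenvector is

$$\bigl((\lambda+M)^{-1}\ell/\theta(\lambda),\ (\lambda+S)^{-1}c\bigr). \tag{4}$$

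Its first component is bounded uniformly in $\lambda>0$.

We choose $S$ and $c$ first, then $b$, and finally $S_1,S_2$. For small $\kappa>0$ put

$$S=\mathrm{diag}(\kappa^2,\kappa^4,\kappa^6,\kappa^8),\quad c=(\kappa,\kappa^2,\kappa^3,\kappa^4),\quad \lambda_k=\kappa^{2k}\ \ (k=1,2,3).$$

Evaluate (4) at $\lambda_k$ and multiply by $2\kappa^k$. The $y_j$-entry becomes $2/(\kappa^{k-j}+\kappa^{j-k})$, and the $z$-component tends to zero with $\kappa$. So for a small fixed $\kappa$ these three vectors form a matrix in $\mathcal N$. They do not depend on $b$.

By partial fractions, every polynomial $\omega$ of degree at most three can be realized as $\phi(\lambda)\det(\lambda+S)$ by a choice of $b$. Its cubic coefficient is $\langle b,c\rangle$. Take

$$\omega(\lambda)=\omega_0(\lambda)+L\prod_{k=1}^3(\lambda-\lambda_k),$$

where $\omega_0$ has degree at most two and satisfies $\omega_0(\lambda_k)=-\det(\lambda_k+S)/(\lambda_k\theta(\lambda_k))$. Then each $\lambda_k$ is a root of (3). As $L\to\infty$,

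$$\chi(\lambda)/L\to\lambda\,\theta(\lambda)\det(\lambda+M)\prod_{k=1}^3(\lambda-\lambda_k).$$

The limit is a polynomial of degree $m+2$ with positive leading coefficient. Since $\operatorname{Re}\theta(\lambda)>0$ for $\operatorname{Re}\lambda\ge0$, its roots other than the simple roots $\lambda_k$ have nonpositive real part. Of the $m+3$ roots of $\chi$, all but one converge to the roots of the limit. The formula for the sum of the roots shows that the last one tends to $-\infty$. This gives the spectral claim for large $L$.

Finally, set

$$S_2=\frac1L\Bigl(cc^T+I-\frac{bb^T}{|b|^2}\Bigr),\qquad S_1=\frac{S-w'S_2}{w_1}.$$

Because $\langle b,c\rangle=L$, the matrix $S_2$ is positive definite and $S_2b=c$. Since $S_2\to0$, the matrix $S_1$ is positive definite for large $L$. □

### B. A Barrier at the Equilibrium

Let $\alpha_0=a(A_{G(0)}(U_z))$. Lemma 2 gives $\mathsf E[\alpha_0U]=0$ and $\mathsf E\alpha_0>0$. The function $K(h)=|h|^{-1/2}$ is superharmonic on $\mathbb R^3$, with negative Laplacian away from $0$.

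There is a neighborhood $\mathcal N$ of $\Pi_0$ such that, for all $\Pi\in\mathcal N$, unit vectors $h$ and $r>0$,

$$\mathsf E\bigl[\alpha_0\,K''(h)[\Pi U,\Pi U]\bigr]<0, \tag{5}$$

$$\mathsf E\bigl[\alpha_0\,(K(h+r\Pi U)-1)\bigr]<0. \tag{6}$$

Indeed, both hold for $\Pi_0$, because the law of $\Pi_0U$ given $U_z$ is rotation invariant. Inequality (5) persists near $\Pi_0$ by compactness. Taylor's formula then gives (6) for all small $r$, uniformly. Near $\Pi_0$ the vectors $\Pi U$ have uniformly bounded densities and supports, so $\mathsf EK(h+r\Pi U)^2\le C/r$. This proves (6) for large $r$. It also makes the left side of (6) continuous in $(\Pi,h,r)$, so compactness handles the remaining $r$.

Fix $b,S_1,S_2$ by Lemma 3 for this $\mathcal N$. Only $\varepsilon$ remains to be chosen.

**Lemma 4:** For small $\varepsilon$, the origin is a pole of a barrier.

*Proof:* We have $\Pi B=\Lambda\Pi$ with $\Lambda$ diagonal and positive. Let $P$ be the spectral projection onto $\ker\Pi$. Theorem 2 provides a manifold

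$$\mathcal S=\{p:\ \Pi p=\Gamma(Pp),\ |Pp|\le r_0\},\qquad \Gamma(0)=0,\quad D\Gamma(0)=0,$$

to which $H$ is tangent. As $\Gamma$ is only known to be $C^1$, the distance from $\mathcal S$ will be measured by a maximum of quadratics. Put

$$Q(u)=|\Pi u|^2-\vartheta|Pu|^2,\qquad N(x)=\max_{p\in\mathcal S}Q(x-p),\qquad W=N^{-1/4}.$$

By (5), we can fix $\vartheta>0$ so small that

$$\mathsf E\bigl[\alpha_0\,(Q^{-1/4})''(u)[U,U]\bigr]<0\quad\text{whenever }Pu=0,\ |\Pi u|=1. \tag{7}$$

Shrink $r_0$ so that $Q<0$ on $\mathcal S\setminus\{0\}$. Then $N$ is continuous and $N(0)=0$. Choosing $p$ with $Pp=Px$ shows that, near $0$,

$$N(x)\ge|R(x)|^2,\qquad R(x)=\Pi x-\Gamma(Px).$$

For small $x,s$ and all $\rho\le1$,

$$\mathsf P\{|R(x+sU)|\le\rho s\}\le C\rho^2. \tag{8}$$

To see this, cover the part of $\{|R|\le\rho s\}$ within distance $s$ of $x$ by $C\rho^{-(n-3)}$ balls of radius $\rho s$. Each contains at most a fraction $C\rho^{n-1}$ of the sphere. The same covering shows that $\{R=0\}$, and hence $\{W=\infty\}$, is null on every sphere.

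Let $p$ attain the maximum in $N(x)$, and let $u=x-p$. As $x\to0$, compactness gives $p\to0$. So $p$ is not on the boundary of $\mathcal S$, and $\nabla Q(u)$ is normal to $\mathcal S$ at $p$. This has two consequences. First,

$$\vartheta|Pu|\le\|D\Gamma(Pp)\|\,|\Pi u|=o(|\Pi u|).$$

Second, $\langle\nabla Q(u),H(p)\rangle=0$. Therefore, for $x$ near $0$,

$$\langle\nabla Q(u),H(x)\rangle=\langle\nabla Q(u),H(x)-H(p)\rangle=2\langle\Pi u,\Lambda\Pi u\rangle+o(|u|^2)\ge0. \tag{9}$$

Suppose that there are $x_j\to0$ and $s_j\to0$ with $N(x_j)>0$ and $\mathcal D_{s_j}W(x_j)>0$. Let $u_j$ and $\alpha_j$ be the corresponding values of $u$ and $\alpha$. Then $\alpha_j\to\alpha_0$ almost surely. Along a subsequence,

$$r_j=s_j/\sqrt{N(x_j)}\to r\in[0,\infty],\qquad \hat u_j=u_j/\sqrt{N(x_j)}\to\hat u,$$

where $P\hat u=0$ and $h=\Pi\hat u$ is a unit vector.

*Case $r=0$.* Use $N(x_j+s_jU)/N(x_j)\ge Q(\hat u_j+r_jU)$. Taylor's formula and (7) give, for large $j$,

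$$\frac{\mathcal D_{s_j}W(x_j)}{W(x_j)}\le-\frac{r_j}4\langle\nabla Q(\hat u_j),\mathsf E[\alpha_jU]\rangle-\frac{r_j^2}{C}.$$

A comparison differs from its linearization only if $|\langle\nabla f_i(x_j),U\rangle|\le Cs_j$. Hence $\mathsf E[\alpha_jU]=c_nH(x_j)+O(s_j)$. By (9) and $s_j=o(r_j)$, the right side is eventually negative.

*Case $r>0$.* Since $R$ is $C^1$, vanishes on $\mathcal S$ and has $DR(0)=\Pi$,

$$R(x_j+s_jU)/s_j\to h/r+\Pi U .$$

Moreover,

$$W(x_j+s_jU)/W(x_j)\le r_j^{-1/2}K\bigl(R(x_j+s_jU)/s_j\bigr),$$

and the right side is bounded in $L^2$ by (8). So $\limsup\mathcal D_{s_j}W(x_j)/W(x_j)$ is at most the left side of (6) if $r<\infty$, and at most $-\mathsf E\alpha_0$ if $r=\infty$.

Both cases contradict the choice of $x_j$ and $s_j$. □

### C. Barriers at the Other Pareto Points

Let $p=\iota z_0$ with $z_0\in\Delta\setminus\{0\}$. Put

$$v=-z_0/|z_0|,\qquad \xi=\langle v,z-z_0\rangle,\qquad \gamma=-\tfrac12c_n\Phi'(z_0;v).$$

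Here $\Phi'$ is the directional derivative. By Lemma 2, $\gamma>0$, and $\gamma$ does not depend on $\varepsilon$. Two estimates are needed.

The first says that the process drifts past $p$. For $x$ near $p$ and small $s$,

$$\mathsf E[\alpha\langle v,U_z\rangle]\ge\gamma. \tag{10}$$

If $z_0$ is not a vertex, the left side tends to $2\gamma$ by dominated convergence. If $z_0=o_i$, replace the outcome for $f_i$ by the least favorable one: count $i$ as improved exactly when $\langle v,U_z\rangle<0$. By monotonicity this gives a lower bound. By the definition of $\Phi$, that bound tends to $-c_n\Phi'(o_i;v)=2\gamma$.

The second estimate says that selection hardly sees the block $t$. Let $\bar x$ and $\bar U$ omit this block, let $\bar f_i$ omit the term $\frac\varepsilon2|t|^2$, and let $\bar\alpha$ be the acceptance probability computed from the $\bar f_i$. With $\mu=\min_i|z-o_i|$,

$$\mathsf P\{\alpha\ne\bar\alpha\}\le C_1\varepsilon\,\frac{|t|+s}{\mu+s}, \tag{11}$$

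where $C_1$ is independent of $\varepsilon$, $x$ and $s$.

To prove (11), note that $\alpha\neq\bar\alpha$ requires, for some $i$,

$$|\bar f_i(\bar x+s\bar U)-\bar f_i(\bar x)|\le\tau:=\varepsilon s(|t|+s).$$

The vector $\bar U$ has a bounded density on the unit ball. Along directions in $\iota V$, only the first term of (2) changes.

- If $|z-o_i|\ge2s$, the map $u\mapsto\bar f_i(\bar x+su)$ has slope at least $s|z-o_i|/C$ in the direction of $\iota(z-o_i)$ throughout the ball. Fubini's theorem bounds the probability by $C\tau/(s|z-o_i|)$.
- If $|z-o_i|<2s$, slice the ball by translates of a two-dimensional subspace of $\iota V$. In the plane, the set where $\frac12|\zeta|^2$ lies in an interval of length $2\tau$ has area at most $4\pi\tau$. This bounds the probability by $C\tau/s^2$.

Summing over $i$ gives (11).

**Lemma 5:** For small $\varepsilon$, every $p\in\mathcal X^*\setminus\{0\}$ is a pole of a barrier.

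*Proof:* For parameters $0<\nu\le1/2$ and $0<\delta\le1/12$, define

$$\psi(u)=|u|^{-\nu}(1+|u|)^{\nu-1},\qquad\Psi(u)=\int_0^u\psi,$$

$$W(\xi,t)=|t|^{-1/2}\exp\bigl(-\delta\Psi(\xi/|t|)\bigr).$$

We have $|u\psi(u)|\le1$ and $|\Psi(u)|\le2+\log_+|u|$. So $W$ extends continuously, with $W=\infty$ exactly on $\{t=0\}$. This set contains $\mathcal X^*$ and is null on every sphere.

For fixed $\xi$, the function $W$ is superharmonic in $t$. Indeed, $W=\exp(-g(\log|t|))$ with $|g'-\frac12|\le\delta$ and $|g''|\le\delta$. In three or more dimensions its Laplacian is at most $|t|^{-2}W\,(g'^2-g'-g'')<0$.

*Claim.* There are $\nu,\delta,\beta>0$, depending only on $\gamma,m,n$, such that $\mathcal D_sW(x)\le0$ whenever $t\ne0$, (10) holds, and

$$\mathsf P\{\alpha\ne\bar\alpha\}\le\beta\,\frac{|t|+s}{|\xi|+s}. \tag{12}$$

The claim implies the lemma. If $z_0$ is not a vertex, then $(|\xi|+s)/(\mu+s)\to0$ as $x\to p$ and $s\to0$, so (11) gives (12). If $z_0$ is a vertex, then $\mu\ge|\xi|$ near $p$, so (11) gives (12) provided $C_1\varepsilon\le\beta$. This imposes only $m$ conditions on $\varepsilon$.

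To prove the claim, use homogeneity to assume $|t|=1$. Write

$$\xi'=\xi+s\langle v,U_z\rangle,\qquad t'=t+sU_t,\qquad\rho=|t'|,\qquad\sigma=|\xi|+s.$$

Given $\bar U$, the value $\bar\alpha$ is fixed and $U_t$ is uniform on a sphere. The parameters will be chosen in the order $(\nu,s_0)$, $s_1$, $\delta$, $\beta$.

*Steps $s\le s_0$.* Assume $s_0\le1/2$. All implied constants in this case are absolute. For $|u-\xi|\le s$,

$$\rho^{-1}\psi(u/\rho)=|u|^{-\nu}(\rho+|u|)^{\nu-1}=\psi(\sigma)\,(\sigma/|u|)^\nu\,(1+O(s)).$$

Moreover,

$$0\le\int_{\xi-s}^{\xi+s}\bigl((\sigma/|u|)^\nu-1\bigr)\,du=O(\nu s).$$

For $|\xi|\ge2s$ this holds because $\sigma/|u|\le3$. Otherwise the integral is at most $\int_{-3s}^{3s}((3s/|u|)^\nu-1)\,du=6s\nu/(1-\nu)$. It follows that

$$\Psi(\xi'/\rho)-\Psi(\xi/\rho)=s\psi(\sigma)\bigl(\langle v,U_z\rangle+O(\nu+s)\bigr).$$

Since $s\psi(\sigma)\le\sqrt s$ and $W(\xi,t')=W(\xi,t)(1+O(s))$,

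$$\frac{W(\xi',t')-W(\xi,t')}{W(\xi,t)}=-\delta s\psi(\sigma)\bigl(\langle v,U_z\rangle+O(\nu+\sqrt s)\bigr).$$

Fix $\nu$ and $s_0$ so that the error term is at most $\gamma/2$ in absolute value. After multiplying by $\alpha$ and taking expectations, (10) bounds this expression by $-\frac12\delta\gamma s\psi(\sigma)$.

Superharmonicity gives $\mathsf E[\bar\alpha(W(\xi,t')-W(\xi,t))]\le0$. Hence, by (12) with $\beta\le1/2$,

$$\frac{\mathsf E[\alpha(W(\xi,t')-W(\xi,t))]}{W(\xi,t)}\le Cs\min\{1,2\beta/\sigma\}\le C\beta^\nu s\psi(\sigma).$$

The sum of the two bounds is negative once $C\beta^\nu<\delta\gamma/2$.

*Steps $s\ge s_1$.* For every $s$ we have $|\Psi(\xi')-\Psi(\xi)|\le2\Psi(s)$ and $|\Psi(\xi'/\rho)-\Psi(\xi')|\le|\log\rho|$. Therefore

$$\frac{W(\xi',t')}{W(\xi,t)}\le T:=\rho^{-1/2}\exp\bigl(2\delta\Psi(s)+\delta|\log\rho|\bigr).$$

The vector $U_t$ has a bounded density, so $\mathsf E\rho^{-\lambda}\le Cs^{-\lambda}$ for $0\le\lambda\le2$. Thus $\mathsf ET\le Cs^{-1/4}$ for $s\ge1$, uniformly in $\delta\le1/12$. Since $\mathsf E\alpha\ge\gamma$ by (10), we can fix $s_1$ so that $\mathsf E[\alpha(T-1)]<0$ for $s\ge s_1$.

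*Steps $s_0\le s\le s_1$.* Here

$$\mathsf E[\alpha(T-1)]\le\mathsf E[\bar\alpha(\rho^{-1/2}-1)]+\mathsf E|T-\rho^{-1/2}|+\mathsf E\bigl[|\alpha-\bar\alpha|\,|\rho^{-1/2}-1|\bigr].$$

The mean of $|\cdot|^{-1/2}$ over a sphere centered at $t$ is less than one and decreases with the radius. Also $\mathsf E\bar\alpha\ge\gamma/2$ for small $\beta$. Discarding an event $\{|U_t|<r\}$ of probability at most $\gamma/4$ shows that the first term is at most a negative constant independent of $\delta$ and $\beta$.

The second term tends to zero with $\delta$, uniformly in $s\in[s_0,s_1]$, by the moment bound above. The third is at most $C\sqrt\beta$ by (12) and the Cauchy–Schwarz inequality. Choosing $\delta$ and then $\beta$ small proves the claim. □

### D. From Barriers to Nonconvergence

Let $D$ be the diameter of $\mathcal X^*$ and $h_0$ the smallest height of $\Delta$. Neither depends on $\varepsilon$. Fix $\varepsilon$ small enough for Lemmas 3–5 and so that

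$$\varepsilon(D+2)^2<(h_0/m)^2.$$

The problem (2) is now fixed. Take an arbitrary step size rule, and let $\mathcal E=\{d(X_k)\to0\}$.

**Lemma 6:** Almost surely on $\mathcal E$, one has $|X_{k+1}-X_k|\to0$.

*Proof:* Fix $\eta\in(0,1)$, and let $p=\iota z_0\in\mathcal X^*$. Some barycentric coordinate of $z_0$, say the $i$-th, is at least $1/m$. Let $z_1$ be the projection of $z_0$ onto the hyperplane through the other vertices. Then

$$|z_1-o_j|^2\le|z_0-o_j|^2-(h_0/m)^2\qquad(j\ne i).$$

Add to $\iota z_1$ a $t$-component of length $D+2$. The resulting point is strictly better than $p$ in all objectives $j\ne i$. By convexity, every sphere around $p$ of radius $s\le D+2$ contains such a point.

The probability of improving at least $m-1$ objectives is lower semicontinuous in $(x,s)$, and $a([m]\setminus\{i\})>0$ for all $i$. By compactness, $\mathsf E\alpha$ is bounded away from zero for $x$ near $\mathcal X^*$ and $\eta\le s\le D+2$. In contrast,

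$$\mathsf P\{d(x+sU)\le\rho\}\le\mathsf P\{|t+sU_t|\le\rho\}\to0\qquad(\rho\to0),$$

uniformly for $s\ge\eta$. If $s>D+2$ and $d(x)\le\rho\le1$, the left side is zero.

So for some $\rho>0$ the following holds whenever $d(X_k)\le\rho$ and $s_k>\eta$. Conditionally on $\mathcal F_k$, accepting an offspring with $d\le\rho$ is no more likely than accepting one with $d>\rho$.

The conditional Borel–Cantelli lemma [16] says that adapted events occur finitely often exactly when their conditional probabilities are summable, almost surely. On $\mathcal E$, steps of the second kind occur finitely often. Hence so do steps of the first kind. □

This lemma allows long steps to be removed. Given a time $k$, a set $O$ and $\eta>0$, define the *stopped process* $\tilde X_j$, $j\ge k$, as follows. It follows $X_j$ until it first leaves $O$, or until just before the first accepted step longer than $\eta$, and then stays fixed.

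Call generation $j$ *active* if the process has not yet stopped and $s_j\le\eta$. The conditional expected increment of $W(\tilde X_j)$ is $\mathcal D_{s_j}W(X_j)$ in active generations and zero otherwise.

**Lemma 7:** Almost surely on $\mathcal E$, the sequence $(X_k)$ converges.

*Proof:* Call $p=\iota z_0\in\mathcal X^*$ *ordinary* if $z_0$ is neither $0$ nor a vertex. For such $p$, take $v$ and $\gamma$ as in Section III-C, and put $\varphi(x)=\langle v,z-q\rangle$. This function vanishes on $\mathcal X^*$, so $|\varphi|\le\sqrt2\,d$.

As $x\to p$ and $s\to0$, we have $\mathsf E[\alpha\langle v,U_z\rangle]\to2\gamma$ and $\mathsf E[\alpha U_q]\to0$. Hence, for all small $r$ and $\eta$,

$$\mathcal D_s\varphi(x)\ge\gamma s\qquad(|x-p|<2r,\ s\le\eta).$$

Start the stopped process at a time $k$ with $|X_k-p|<r$ and $d(X_k)\le\eta$, using the set $O=\{|x-p|<2r,\ d(x)\le\eta\}$. Along this process $d\le2\eta$. Therefore

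$$\mathsf E\Bigl[\sum_{j\text{ active}}s_j\Bigm|\mathcal F_k\Bigr]\le5\eta/\gamma .$$

To reach distance $2r$ from $p$, the sum must be at least $r$. Fix $\eta\le\gamma r/10$, so that this has conditional probability at most $1/2$.

For each $k_0$, let $\mathcal E'$ be the event that both of the following hold:

- $d(X_k)\le\eta$ and $|X_{k+1}-X_k|\le\eta$ for all $k\ge k_0$;
- $|X_k-p|<r$ infinitely often, and $|X_k-p|\ge2r$ infinitely often.

On $\mathcal E'$ we have just shown that $\mathsf P(\mathcal E'|\mathcal F_k)\le1/2$ infinitely often. By Lévy's zero-one law [16], these conditional probabilities tend to one almost surely on $\mathcal E'$. Hence $\mathsf P(\mathcal E')=0$.

For each integer $l$, cover the ordinary points by countably many balls $\{|x-p|<r\}$ of this kind with $r<1/l$. On $\mathcal E$, the limit set of $(X_k)$ is a compact subset of $\mathcal X^*$, and it is connected by Lemma 6. If it has more than one point, it contains an ordinary point, because only finitely many Pareto points are not ordinary. Then one of the countably many null events $\mathcal E'$ occurs. □

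**Theorem 3:** Suppose that no objective has a veto, and let $n\ge2m+5$. There are strongly convex quadratic objectives on $\mathbb R^n$ such that, for every $X_0\notin\mathcal X^*$ and every step size rule,

$$\mathsf P\{d(X_k)\to0\}=0 .$$

*Proof:* Take the problem (2) fixed above. By Lemmas 4 and 5, every Pareto point is a pole of a barrier. For the barriers of Lemma 5, all Pareto points in the ball are poles. So countably many barriers suffice.

Almost surely on $\mathcal E$, the sequence converges to a pole of one of these barriers, by Lemma 7. Since $X_0\notin\mathcal X^*$, some offspring is accepted. Almost surely, no offspring lands where one of the barriers is infinite. By Lemma 6, there are thus a barrier $(W,O,\eta)$ and a time $k$ with $W(X_k)<\infty$ such that the stopped process started at $k$ never stops and $W(\tilde X_j)\to\infty$.

But on each event $\{X_k\in O,\ W(X_k)\le l\}$, the sequence $W(\tilde X_j)$ is a nonnegative supermartingale, so it has a finite limit almost surely. A countable union over the barriers, $k$ and $l$ gives $\mathsf P(\mathcal E)=0$. □

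Theorems 1 and 3 together give the classification.

**Theorem 4:** For every acceptance rule and every $n\ge2m+5$, the following are equivalent.

1. Some objective has a veto.
2. For all strongly convex objectives on $\mathbb R^n$ with Lipschitz gradients, and every starting point, the step sizes $s_k=1/(k+1)$ give $d(X_k)\to0$ with probability one.
3. For all strongly convex quadratic objectives on $\mathbb R^n$, some step size rule and some starting point outside $\mathcal X^*$ give $d(X_k)\to0$ with positive probability. □

Call a rule *convergent* if it has these properties, and *symmetric* if $a(A)=a_{|A|}$ depends only on $|A|$.

**Corollary 1:**

(a) Selection by a random objective, drawn with probabilities $p_1,\dots,p_m$, is convergent if and only if $\max_i p_i\ge1/2$.

(b) A symmetric rule is convergent if and only if $a_1=\dots=a_{m-1}$. In particular, accepting exactly when at least $r$ objectives improve is convergent only for $r=1$ and $r=m$.

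(c) Suppose that a randomized procedure realizes a convergent symmetric rule and never inspects more than $r$ of the $m$ comparisons in a generation. The least possible $r$ is $m$ for odd $m$ and $m-1$ for even $m$.

*Proof:* Parts (a) and (b) follow from (1) and monotonicity.

For (c) we use the polynomial method of query complexity. Let $e_i\in\{0,1\}$ indicate an improvement of $f_i$. The acceptance probability of such a procedure is a multilinear polynomial of degree at most $r$ in the $e_i$. By (b), it equals

$$a_1+\beta_1\prod_ie_i-\beta_0\prod_i(1-e_i),\qquad\beta_0,\beta_1\ge0,\quad\beta_0+\beta_1>0 .$$

Its degree is $m$, unless $m$ is even and $\beta_0=\beta_1$, in which case it is $m-1$.

To attain the bound, draw uniformly a subset of $[m]$ of odd size. Accept if it contains an even number of objectives that did not improve. This gives $a_0=0$, $a_m=1$ and $a_1=\dots=a_{m-1}=1/2$. □

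## IV. Conclusions

Within the class studied here, the selection rule alone decides whether convergence on all smooth strongly convex problems is attainable. Where it is attainable, a schedule that knows nothing about the problem suffices. A symmetric rule that prefers some incomparable offspring because they win more comparisons loses this guarantee, and no step size control restores it.

For $m=2$, the parity rule in the proof of Corollary 1(c) is exactly the selection rule of [1]. It extends Rudolph's rule to any number of objectives while preserving convergence. Drawing a single objective uniformly does not.

The results have the following limits. The step size is chosen before the deciding objective is drawn. The framework of [1] also allows it to depend on that objective, although the convergent rule there does not; such dependence can suppress objectives and thereby change the selection rule. Theorem 3 concerns the sequence of parents, and makes no claim about archives, populations or covariance adaptation. The counterexample is badly conditioned, and the bound $2m+5$ is not claimed to be sharp. The least dimension and condition number at which every step size rule fails remain open.
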